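\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indic}[1]{\mathbb{I}_{[#1]}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}

\title{A Level-Set Perspective on Sufficient Representations\\ for Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what a representation must predict for reinforcement learning on top of it to be efficient, when nothing is assumed about the environment. We first answer the statistical question for general function classes. Up to polynomial factors, the number of episodes needed to match a policy whose action-value function lies in a given class is determined by the \emph{spike number} of the class: how many of its members can each rise above a common level at a point where the others stay below it. Linear functions have exponentially many spikes. We then show that a small set of auxiliary tasks removes them. If $d$ features linearly predict $O(H/\epsilon)$ level sets of the value function of any one policy, with small mean squared error, then a variant of Q-learning comes within $\epsilon$ of that policy after $\tilde O(dH^3/\epsilon^3)$ steps, in polynomial time. Here $H$ is the effective horizon. The guarantee holds in every stochastic environment and needs no simulator, completeness, coverage or action gap. Every environment has such a representation with $O(H/\epsilon)$ features. The number of levels is optimal up to a constant factor: with fewer, $e^{\Omega(d)}$ steps can be necessary.
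\end{abstract}

\section{Introduction}

Deep reinforcement learning agents are often trained to predict more than their own value function, in the hope that these \emph{auxiliary tasks} will produce features from which control is easy. \citet{bellemare19} gave this hope a formal shape. They measured a representation by how well it linearly approximates the value functions of all policies, identified the extreme points of that set, and proposed to use them as auxiliary tasks. Behind their formulation lies a basic question: which predictions make a representation good enough to learn from?

Later theory has produced two kinds of answer. Asking for little does not suffice. If the features express only the optimal action-value function $Q^*$, an agent may need exponentially many samples \citep{weisz21,wang21}. If they also express $V^*$, the sample complexity is polynomial \citep{du21} but the running time is not, unless $\mathrm{NP}=\mathrm{RP}$ \citep{kane22}. Asking for much does suffice: learning is sample-efficient when the features express the transition function \citep{jin20}, are closed under Bellman backups \citep{zanette20}, or express the values of all policies \citep{weisz23}. These conditions, however, restrict the environment. A general environment has no small representation that meets them, however the features are trained.

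In this paper we give a condition that every environment can meet with few features, and that suffices for efficient learning. We begin with an arbitrary class of functions that contains the action-value function of some policy. We show that the sample complexity of matching this policy is characterized by one geometric quantity, the \emph{spike number} of the class (Theorem~\ref{thm:spike}). The spike number depends only on the level sets of the functions in the class. This suggests a choice of auxiliary tasks: predict the level sets of one value function, or equivalently its two-hot encoding.

Our second result shows that these \emph{level tasks} do suffice, also computationally (Theorem~\ref{thm:main}). Given any features whose span approximately contains them, a simple online algorithm matches the policy in polynomial time. The agent is not told the weights that predict the tasks, and the features may contain any amount of irrelevant information. Our third result shows that the required number of levels cannot be reduced by more than a constant factor (Theorem~\ref{thm:tight}). The choice of auxiliary tasks can therefore separate polynomial from exponential learning time.

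\section{Setting}

The environment is a Markov Decision Process (MDP) with finite state and action spaces $\cX$ and $\cA$, transition function $P$, reward function $r:\cX\times\cA\to[0,1]$, start distribution $\rho$ and discount factor $\gamma\in[1/2,1)$. We write $H:=1/(1-\gamma)$ and $Pf(x,a):=\sum_{x'}P(x'\,|\,x,a)f(x')$. Values are normalized to lie in $[0,1]$. For a stationary policy $\pi$,
\begin{equation*}
Q^\pi=r/H+\gamma PV^\pi,\qquad V^\pi(x)=\sum_a\pi(a\,|\,x)Q^\pi(x,a),\qquad J(\pi):=\E_{x\sim\rho}V^\pi(x).
\end{equation*}
We denote by $P^\pi$ the state-to-state transition matrix of $\pi$, and by $d^\pi:=(1-\gamma)\rho^\top(I-\gamma P^\pi)^{-1}$ its discounted state distribution. An optimal policy is written $\pi^*$, and its action-value function $Q^*$.

The agent does not know $P$, $r$ or $\rho$, and has no simulator. It starts at $x_1\sim\rho$. At step $t$ it takes an action $a_t$ and receives $r_t=r(x_t,a_t)$. With probability $\gamma$ the episode continues ($c_t=1$) and $x_{t+1}\sim P(\cdot\,|\,x_t,a_t)$. Otherwise the episode ends ($c_t=0$) and $x_{t+1}\sim\rho$. The agent observes $c_t$. Thus $J(\pi)$ is the expected total reward of an episode divided by $H$, which also defines $J$ for non-stationary policies.

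We use one standard fact several times. For $N\ge2$ there are unit vectors $v_1,\dots,v_N\in\bR^m$ with
\begin{equation}\label{eqn:orthogonal}
|v_i^\top v_k|\le 2\sqrt{(\log N)/m}\qquad\text{for all } i\ne k .
\end{equation}
To see this, draw them uniformly from $\{\pm m^{-1/2}\}^m$ and apply Hoeffding's inequality and a union bound.

\subsection{Two-Part Approximation}

Following \citet{bellemare19}, we split a value approximation into a \emph{representation} $\phi$, defined here on state-action pairs, and a \emph{head} that maps $\phi(x,a)$ to a prediction. The representation is fixed, and the agent can evaluate it for every action at the states it visits. The head is unknown. In the linear case $\phi(x,a)\in\bR^d$ has norm at most $1$, and the heads are $\phi(x,a)^\top\theta$ with $\|\theta\|_2\le B$, where $B\ge 1$.

The criterion of \citet{bellemare19} asks state features to span every $V^\pi$. The following observation shows how demanding this is (all proofs are in the appendix). Call $x$ a \emph{decision state} if $Q^\pi(x,\cdot)$ is non-constant for some stationary policy $\pi$.

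\begin{prop}\label{prop:dimension}
The affine hull of $\{V^\pi:\pi\text{ stationary}\}$ has dimension equal to the number of decision states.
\end{prop}

Meeting that criterion exactly costs one feature for each state where the action matters. We therefore study representations that are asked about a single policy.

\section{Control by Approximating One Value Function}

Let $\cQ$ be a nonempty class of heads $q:\cZ\to[0,1]$ on an arbitrary nonempty set $\cZ$. A representation assigns to each state-action pair either a point of $\cZ$ or a \emph{declared value} $v\in[0,1]$, with the convention that $q(v):=v$ for every head. Declared values describe pairs, such as terminal ones, whose value is known. A stationary policy $\pi$ is \emph{realized} if $Q^\pi=q\circ\phi$ for some $q\in\cQ$.

We define $n(\cQ,\epsilon)$ as the least $n$ for which some agent, after $n$ episodes in any MDP with discount factor $\gamma$ and with any representation, returns a possibly non-stationary policy $\hat\pi$ such that
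\begin{equation*}
\E J(\hat\pi)\ge J(\pi)-\epsilon\qquad\text{for every realized policy }\pi .
\end{equation*}
We write $n^*(\cQ,\epsilon)\le n(\cQ,\epsilon)$ for the same quantity when the guarantee is only required for $\pi=\pi^*$. This is the usual problem of learning when $Q^*$ is realizable.

A \emph{spike family with margin $\Delta$} consists of heads $q_1,\dots,q_N\in\cQ$, points $z_1,\dots,z_N\in\cZ$ and a level $b\in\bR$ such that
\begin{equation*}
q_i(z_i)\ge b+\Delta\quad\text{for all } i,\qquad\qquad q_k(z_i)\le b\quad\text{for all }k\ne i .
\end{equation*}
The \emph{spike number} $s(\cQ,\Delta)\ge 1$ is the supremum of the sizes $N$ of such families. The second condition is one-sided: the other heads must be low at $z_i$, but they need not agree there. Finally, let $\mathcal N(\cQ,\xi)$ be the size of the smallest subset of $\cQ$ that approximates every head to within $\xi$ in the supremum norm.

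\begin{thm}\label{thm:spike}
Let $0<\epsilon\le1/8$ and $\xi=\epsilon/(21H)$. For every class $\cQ$,
\begin{equation*}
n(\cQ,\epsilon)\le\tilde O\Big(s(\cQ,\xi)\,\frac{H^5}{\epsilon^4}\,\log^2\big(2\mathcal N(\cQ,\xi)\big)\Big),
\end{equation*}
where $\tilde O$ hides factors polylogarithmic in $H$, $1/\epsilon$ and $\log (2\mathcal N(\cQ,\xi))$. Conversely, if the heads map $\cZ$ into $[1/2,1]$, then
\begin{equation*}
n(\cQ,\epsilon)\ge\frac{\epsilon}{H}\,s\Big(\cQ,\frac{4\epsilon}{H}\Big)-1 .
\end{equation*}
If in addition $\cQ$ is closed under clipping to subintervals of $[1/2,1]$, the lower bound also holds for $n^*(\cQ,\epsilon)$.
\end{thm}

The range condition only keeps values away from the smallest possible reward; replacing $r$ by $(1+r)/2$ puts any problem in this form. For such classes with polynomial metric entropy, then, one realized value function yields polynomial sample complexity \emph{if and only if} the spike number is polynomial in the inverse margin. The upper bound places no condition on the dynamics and does not depend on the number of states or actions.

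The agent behind the upper bound is optimistic, but it trusts a high value only when many heads predict it. It bets against those heads using its temporal-difference errors, so every disappointment counts against many heads at once. This can overlook a correct head that predicts a high value almost alone. Such isolated heads split into a few spike families, so they are a minority of the class. The agent then starts again with that minority.

\subsection{The Structure of Level Sets}

Theorem~\ref{thm:spike} locates the difficulty with linear heads. By \eqref{eqn:orthogonal}, the heads $q_i(z)=(3+v_i^\top z)/4$ and the points $z_i=v_i$ form a spike family of constant margin and size $e^{\Omega(d)}$. The values are linear in the features, but their level sets are not.

We therefore ask for the level sets directly. For an integer $K\geq 2$, the \emph{level tasks} of $\pi$ are
\begin{equation*}
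G_j(x,a):=\min\big\{1,\max\{0,\,KQ^\pi(x,a)-j\}\big\},\qquad j=0,\dots,K-1 .
\end{equation*}
The task $G_j$ is $0$ where $Q^\pi\le j/K$ and $1$ where $Q^\pi\ge(j+1)/K$, and the average of the tasks is $Q^\pi$. Consider the heads whose level tasks are all linear in $d$ features. In a spike family with margin $2/K$, some level $j$ has the property that the $j$-th task of each $q_i$ is $1$ at $z_i$ and $0$ at the other points. The points are then linearly independent, so the spike number is at most $d$.

The agent of Theorem~\ref{thm:spike} enumerates heads, so it is not computationally efficient. For level tasks we can do better, and we can also allow prediction errors. Given weights $\theta_0,\dots,\theta_{K-1}$, let $f_j(x,a):=\phi(x,a)^\top\theta_j$ and
\begin{equation*}
e_j:=\begin{cases} f_j^2&\text{where } G_j=0,\\ \max\{0,1-f_j\}^2&\text{where } G_j=1,\\ 0&\text{elsewhere,}\end{cases}
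\qquad\qquad \ell(x):=\min\Big\{1,\ \max_{a,j}e_j(x,a)\Big\}.
\end{equation*}
Note that $e_j\le(f_j-G_j)^2$. The \emph{level error} of the representation is the mean of $\ell$ under the least favourable state distribution:
\begin{equation*}
L_K(\phi;\pi):=\min_{\|\theta_0\|_2,\dots,\|\theta_{K-1}\|_2\le B}\ \ \max_{\mu\text{ stationary}}\ \E_{x\sim d^\mu}\,\ell(x).
\end{equation*}

Algorithm~\ref{alg:level} keeps one positive definite matrix $S_j$ for each level. It acts greedily with respect to
\begin{equation}\label{eqn:U}
U(x,a):=\min\Big(\{1\}\cup\Big\{\frac{j+1}{K}\ :\ \phi(x,a)^\top S_j^{-1}\phi(x,a)\le1\Big\}\Big).
\end{equation}
Each $S_j$ thus defines an ellipsoid of feature vectors whose value is believed to be at most $(j+1)/K$. After each step, one ellipsoid is stretched or shrunk along the current feature vector, in proportion to the temporal-difference error.

\begin{algorithm}[ht]
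\caption{Q-learning with level sets}\label{alg:level}
\begin{algorithmic}
\REQUIRE $K$ -- number of levels, $B$ -- bound on the weights, $\alpha$ -- step size.
\STATE Set $S_j\gets I/(20B^2)$ for $j=0,\dots,K-1$
\STATE Observe $x_1$, choose $a_1\in\argmax_aU(x_1,a)$ and set $u_1\gets U(x_1,a_1)$
\FOR{$t=1,\dots,T$}
\STATE Take $a_t$ and observe $r_t$, $c_t$, $x_{t+1}$
\STATE Choose $a_{t+1}\in\argmax_aU(x_{t+1},a)$ and set $u_{t+1}\gets U(x_{t+1},a_{t+1})$
\STATE Set $\delta_t\gets u_t-3/K-r_t/H-c_tu_{t+1}$, \ $j_t\gets Ku_t-2$, \ $\phi_t\gets\phi(x_t,a_t)$
\STATE If $j_t\ge0$, set $S_{j_t}\gets S_{j_t}+\alpha\,\delta_t\,\phi_t\phi_t^\top\big/\big(\phi_t^\top S_{j_t}^{-1}\phi_t\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $K\ge H$ and $T\geq 1$ be integers and let $\zeta\ge0$. Run Algorithm~\ref{alg:level} with $1/\alpha=200\big(\zeta T+K\log(KT)\big)$. For every MDP, every $d$-dimensional representation $\phi$, and every stationary policy $\pi$ with $L_K(\phi;\pi)\le\zeta$,
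\begin{equation}\label{eqn:main}
J(\pi)-\frac1T\,\E\sum_{t=1}^Tr_t\ \le\ \frac{4H}{K}+201\,dHK\log(1+20B^2T)\Big(\zeta+\frac{K\log(KT)}{T}\Big).
\end{equation}
Each step uses $O(K|\cA|d^2)$ arithmetic operations.
\end{thm}

Take $K=\lceil8H/\epsilon\rceil$. The right-hand side of \eqref{eqn:main} is then at most $\epsilon$ for some $T=\tilde O(dH^3/\epsilon^3)$ and $\zeta=\tilde\Omega\big(\epsilon^2/(dH^2)\big)$. The algorithm does not depend on $\pi$, so it competes with the best policy whose level sets the representation captures. In particular it is $\epsilon$-optimal when those of $Q^*$ are captured.

The proof rests on two identities. If $S$ is updated to $S'$ at step $t$, then for every $\theta$
\begin{equation}\label{eqn:identities}
\det S'=(1+\alpha\delta_t)\det S,\qquad\qquad
\theta^\top S'\theta=\theta^\top S\theta+\alpha\delta_t\,\frac{(\phi_t^\top\theta)^2}{\phi_t^\top S^{-1}\phi_t}.
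\end{equation}
By the first, the log-volumes of the ellipsoids add up the temporal-difference errors. The volumes grow at most polynomially, so the sum of errors is small. For the second, take $\theta=\theta_j$ and suppose the predictions are exact. The factor $(\phi_t^\top\theta_j)^2$ vanishes unless $Q^\pi(x_t,a_t)>j/K$, and in that case $\delta_t$ has negative mean as long as $U\ge Q^\pi$. The $j$-th ellipsoid therefore stays thin in the unknown direction $\theta_j$, which in turn preserves $U\ge Q^\pi$. The algorithm never regresses on a Bellman backup, and so the backups need not be representable.

\subsection{Relationship to Auxiliary Tasks}

The level tasks are familiar objects. The two-hot encoding of a number splits a unit of mass between the two nearest points of a grid \citep{schrittwieser20}, and $G_j$ is the mass that the encoding of $Q^\pi$ places above $j/K$. They describe the expected return, and should not be confused with the distribution of the random return \citep{bellemare17}. For weights of norm at most $B$, the level error is bounded by the usual auxiliary-task loss $\sum_j\|f_j-G_j\|_2^2$ studied by \citet{bellemare19}. Theorem~\ref{thm:main} thus converts that loss into a guarantee for control, with no MDP-dependent constant.

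Every MDP has a representation with zero level error and $d=K$, namely $(G_j)_j/\sqrt K$ with $B=\sqrt K$. The content of the theorem is that these tasks may be hidden anywhere in the span of a larger representation, such as one shared by many problems. For the single task $Q^*$ this is false, and it remains false if there are too few levels.

\begin{thm}\label{thm:tight}
Let $K\ge H$ and $1\le T\le\frac13\lfloor e^{(d-1)/144}\rfloor$. For every agent there are an MDP and a $d$-dimensional representation in which all $K$ level tasks of $\pi^*$ are exactly linear, with $B=2$, and yet
\begin{equation*}
J(\pi^*)-\frac1T\,\E\sum_{t=1}^Tr_t\ \ge\ \frac{H}{6K}.
\end{equation*}
\end{thm}

With $K$ exact level tasks, the best error attainable from polynomially many samples is therefore $\Theta(H/K)$.

The level error that can be tolerated must also shrink like $1/d$, by the argument of \citet{du20}. Take one state and $2T$ actions, of which one has reward $1$ and the others $0$. With the vectors of \eqref{eqn:orthogonal}, the features $(1,v_a)/\sqrt2$ have level error at most $4\log(2T)/(d-1)$, whichever action is rewarded. Yet in $T$ steps every agent misses some choice of that action with probability at least $1/2$.

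At the price of large weights, the $K$ tasks can be packed into one, the exponentiated value $e^{\beta(Q^\pi-1)}$. It only has to be predicted up to a multiplicative factor.

\begin{cor}\label{cor:exp}
Let $K\ge H$, $T\ge2$, $\beta\ge K\log T$ and $B_0\ge1$. Suppose that some $\theta$ with $\|\theta\|_2\le B_0$ satisfies, at every state-action pair, $\phi^\top\theta>0$ and
\begin{equation*}
\big|1+\beta^{-1}\log(\phi^\top\theta)-Q^\pi\big|\le 1/(4K).
\end{equation*}
Then, with $B=B_0e^\beta$ and $\zeta=1/T$, the left-hand side of \eqref{eqn:main} is at most
\begin{equation*}
4H/K+O\big(dHK^2(\beta+\log B_0)\log(KT)/T\big).
\end{equation*}
\end{cor}

\subsection{Relationship to State Aggregation}

An aggregation partitions the state-action pairs into $d$ known cells and predicts one value in each. \citet{dong19} showed that such a representation supports efficient learning in any environment, provided that it approximates $Q^*$. Level tasks also describe a partition, but the agent is not told what it is, and no two pairs need share a feature vector.

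Aggregation is a special case of \emph{max-plus} approximation, in which the heads are $\max_i(w_i+\psi_i)$ for known functions $\psi_1,\dots,\psi_d$ \citep{akian08,bach19}. These heads have spike number at most $d$, because two spikes cannot attain their peaks through the same index $i$. Exponentiating the $\psi_i$ gives an efficient algorithm.

\begin{cor}\label{cor:maxplus}
Let $K\ge H$ and $T\ge2$, and let $\psi_1,\dots,\psi_d:\cX\times\cA\to[-\infty,0]$ be known. Suppose that $\|Q^\pi-\max_i(w_i+\psi_i)\|_\infty\le1/(8K)$ for some $w\in[0,1]^d$. Run Algorithm~\ref{alg:level} on the features $e^{\beta\psi_i}/\sqrt d$, with $\beta=8K\log(dT)$, $B=de^\beta$ and $\zeta=1/T$. Then the left-hand side of \eqref{eqn:main} is at most $4H/K+O\big(dHK^3\log^2(dKT)/T\big)$.
\end{cor}

An approximation error $\xi$ thus costs $O(H\xi)$ in the limit, with no factor of the dimension. For ordinary linear heads, an amplification of order $\sqrt d$, up to logarithms, is unavoidable with polynomially many samples \citep{du20,lattimore20}.

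\section{Related Work}

Our question comes from \citet{bellemare19} and from the geometry of the value polytope \citep{dadashi19}. \citet{dabney21} argued for approximating only the value functions met during policy improvement, and \citet{lyle21} studied how auxiliary tasks shape features during training. Histogram targets were proposed for regression by \citet{imani18}, and \citet{farebrother24} found that they give deep agents features that transfer better. Those methods use softmax heads and ours are linear, so our results do not directly explain their findings.

\citet{du20} asked whether a good representation suffices for efficient learning. The lower bounds of \citet{weisz21} and \citet{wang21} answered this negatively for linear $Q^*$, and Theorem~\ref{thm:tight} adapts the construction of the latter. Under linear realizability of all policies, \citet{weisz23} obtained polynomial sample complexity by skipping states where the action does not matter, an idea close to Proposition~\ref{prop:dimension}. \citet{mhammedi24} gave an oracle-efficient algorithm for that setting, and \citet{ke26} an efficient one for deterministic dynamics. \citet{fan26} recently obtained polynomial time under linear Bellman completeness. All of these positive results constrain the dynamics, as do Bellman rank \citep{jiang17} and the Bellman eluder dimension \citep{jin21}. The decision-estimation coefficient \citep{foster21dec} describes the complexity of a class of models, up to the cost of estimating a model in that class. In our setting the model is unrestricted.

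The closest positive results are those that assume only an approximation of $Q^*$. \citet{wen17} treat general classes in deterministic environments. In stochastic environments, \citet{dong19} treat known aggregations and \citet{sinclair19} Lipschitz functions, both with better rates than ours in their settings. To our knowledge, Theorem~\ref{thm:spike} is the first characterization for general classes in stochastic environments, and Theorem~\ref{thm:main} is the first polynomial-time online guarantee in such environments that assumes only that a fixed, small list of functions lies in the span of the features.

The spike number is a one-sided relative of the star number \citep{hanneke15,foster21star} and the eluder dimension \citep{russo13}. It differs from them on linear classes, where they are small and it is exponential. Among our tools, lowering an optimistic estimate in fixed increments goes back to Delayed Q-learning \citep{strehl06}, and testing by betting to \citet{ville39}. Log-determinant potentials are standard in linear bandits \citep{abbasi11}, and rank-one updates of similar form appear in metric learning \citep{davis07}.

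\section{Conclusion}

Whether one value function is enough for control depends on the level sets that the approximation can express. We characterized the sample complexity of this problem by the spike number. We also showed that linearly predicting $\Theta(H/\epsilon)$ level sets gives polynomial-time learning in any environment, and that fewer levels do not.

Several questions remain. Our bounds do not match in their powers of $H$ and $1/\epsilon$. The lower bounds use many actions, so some classes with large spike number may be learnable when actions are few. When $Q^*$ itself is realized, we proved that a small spike number is necessary only for classes closed under clipping. Finally, we took the representation as given, and we have not tested the algorithm empirically. Training features on the level sets of an agent's own changing estimates, while it uses them to explore, is the natural next problem.

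\newpage
\appendix

\section{Proof of Proposition~\ref{prop:dimension}}

Let $\cD$ be the set of decision states. For stationary policies $\pi$ and $\pi'$, Bellman's equation gives
\begin{equation}\label{eqn:difference}
V^{\pi'}-V^\pi=(I-\gamma P^\pi)^{-1}g,\qquad g(x):=\sum_a\big(\pi'(a\,|\,x)-\pi(a\,|\,x)\big)Q^{\pi'}(x,a).
\end{equation}
The vector $g$ vanishes outside $\cD$. Fixing $\pi$ shows that the dimension is at most $|\cD|$.

For $x\in\cD$, the quantity $\sum_{a,a'}(Q^\pi(x,a)-Q^\pi(x,a'))^2$ is a rational function of $\pi$ that is not identically zero on the convex set of policies. The product of these functions over $x\in\cD$ is therefore not identically zero. Fix a policy $\pi$ at which it is positive. For each $x\in\cD$, choose $a$ with $Q^\pi(x,a)\ne V^\pi(x)$, and let $\pi_x$ take $a$ at $x$ and follow $\pi$ elsewhere. Then $V^{\pi_x}\ne V^\pi$, since equality would give $V^\pi(x)=Q^{\pi_x}(x,a)=Q^\pi(x,a)$. By \eqref{eqn:difference}, $V^{\pi_x}-V^\pi$ is a nonzero multiple of column $x$ of $(I-\gamma P^\pi)^{-1}$. These $|\cD|$ vectors are linearly independent. \qed

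\section{Proof of Theorem~\ref{thm:spike}}

\subsection{The Upper Bound}

Write $s=s(\cQ,\xi)$ and $\mathcal N=\mathcal N(\cQ,\xi)$, both of which we may assume finite. Set
\begin{gather*}
K=\lceil20H/\epsilon\rceil,\qquad\Delta=1/K,\qquad\eta=\Delta/9,\qquad D=\lceil H\log(8/\epsilon)\rceil,\qquad F=\lfloor\log_2\mathcal N\rfloor+1,\\
W=8FKD/\epsilon,\qquad\Gamma=36\,sK^3D^2\log(2W),\qquad n_0=\big\lceil\max\{8\Gamma/\epsilon,\ 256F/\epsilon^2\}\big\rceil .
\end{gather*}
Since $\Delta\ge\xi$, a spike family with margin $\Delta$ has at most $s$ members.

\paragraph{The agent.} It runs in phases of $n_0$ episodes. Each phase has a finite set $\cC\subseteq\cQ$ of candidate heads. In the first phase $\cC$ is a $\xi$-cover of size $\mathcal N$.

At the start of a phase, let $m=\lceil|\cC|/(4sKD)\rceil$. For each depth $h\in\{1,\dots,D\}$ and level $j\in\{0,\dots,K-1\}$, give every $q\in\cC$ a \emph{score} of $1$ at $(h,j)$. The head is \emph{live} at $(h,j)$ while this score is below $W$. It \emph{supports} $z$, a point of $\cZ$ or a declared value, at $(h,j)$ if it is live there and $q(z)>j\Delta$. Define $U_{D+1}:=1$ and
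\begin{equation*}
U_h(z):=\min\big(\{1\}\cup\{(j+2)\Delta\ :\ z\text{ has fewer than $m$ supporters at }(h,j)\}\big).
\end{equation*}

Within an episode we index steps by their depth $h$, and we write $\nu$ for the length of the episode. At depth $h\le D$ the agent takes an action $a_h$ that maximizes $U_h(\phi(x_h,a))$, and we let $u_h$ be the maximum. At larger depths it takes a fixed action, and $u_{D+1}:=1$. After the episode, for each $h\le\min\{\nu,D\}$, it computes
\begin{equation*}
\delta_h:=u_h-4\Delta-r_h/H-c_hu_{h+1},\qquad j_h:=Ku_h-3,
\end{equation*}
where $c_hu_{h+1}=0$ if $h=\nu$. Note that $|\delta_h|\le3$ and $j_h\ge-1$. If $j_h=-1$, then $\delta_h<0$ and nothing is updated. If $j_h\ge0$, then $\phi(x_h,a_h)$ has at least $m$ supporters at $(h,j_h)$, because $(j_h+2)\Delta<u_h$. The agent picks the first $m$ of them in a fixed order and multiplies their scores at $(h,j_h)$ by $1+\eta\delta_h$. Only live heads are updated, so sets of supporters can only shrink during a phase.

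At the end of the phase, call $q$ \emph{isolated} at $(h,j)$ if it is live there and some $z$ with $q(z)\ge(j+1)\Delta$ has fewer than $m$ supporters at $(h,j)$. The candidates of the next phase are the heads that are isolated at some $(h,j)$. The agent stops when there are none. It then selects the phase with the largest total reward, and returns one of the $n_0$ policies used in that phase, uniformly at random.

\begin{lem}\label{lem:halving}
In every phase, fewer than $|\cC|/2$ heads are isolated.
\end{lem}

\begin{proof}
Fix $(h,j)$ and suppose that some head is isolated there. For each such head $q$, choose a witness $z_q$ as in the definition. Since $q$ supports $z_q$, we have $m\ge2$. Form a graph on these heads by drawing an arc from $q$ to each $q'\ne q$ with $q'(z_q)>j\Delta$. Every such $q'$ supports $z_q$, so the out-degrees are at most $m-2$. Ignoring directions, every subgraph has a vertex of degree at most $2(m-2)$. The graph can therefore be properly coloured with $2m-3$ colours.

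Distinct heads $q,q'$ of the same colour satisfy $q(z_q)\ge(j+1)\Delta$ and $q'(z_q)\le j\Delta$. In particular $z_q$ is not a declared value. A colour class with two or more members is thus a spike family with margin $\Delta$, and every colour class has at most $s$ members. The number of heads isolated at $(h,j)$ is at most $(2m-3)s<2(m-1)s<|\cC|/(2KD)$. Now sum over the $KD$ pairs $(h,j)$.
\end{proof}

There are consequently at most $F$ phases and at most $Fn_0$ episodes, which is the claimed bound. It remains to bound the value of the returned policy. Let $R:=H^{-1}\sum_{h\le\nu}r_h$ be the normalized return of an episode.

\begin{lem}\label{lem:phase}
In every phase, the sum over its episodes of $\ u_1-5\Delta\nu-\indic{\nu>D}-R\ $ is at most $\Gamma$.
\end{lem}

\begin{proof}
Fix $(h,j)$. No score exceeds $2W$, so the sum of the logarithms of the scores at $(h,j)$ is at most $|\cC|\log(2W)$. This sum starts at $0$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, each update adds
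\begin{equation*}
m\log(1+\eta\delta_h)\ge m(\eta\delta_h-9\eta^2)=m\eta(\delta_h-\Delta).
\end{equation*}
The sum of $\delta_h-\Delta$ over the updates at $(h,j)$ is therefore at most $|\cC|\log(2W)/(m\eta)\le\Gamma/(KD)$. Steps with $j_h=-1$ have $\delta_h-\Delta<0$. Hence the sum of $\delta_h-\Delta$ over all steps of depth at most $D$ in the phase is at most $\Gamma$. Within one episode the terms $u_h$ telescope, and
\begin{equation*}
\sum_{h\le\min\{\nu,D\}}(\delta_h-\Delta)\ \ge\ u_1-5\Delta\nu-\indic{\nu>D}-R .\qedhere
\end{equation*}
\end{proof}

Now fix a realized policy $\pi$, and a head $q^\circ$ in the initial cover with $\|q^\circ\circ\phi-Q^\pi\|_\infty\le\Delta$.

\begin{lem}\label{lem:goodphase}
With probability at least $1-\epsilon/8$, there is a phase throughout which $U_h\circ\phi\ge Q^\pi$ for all $h$.
\end{lem}

\begin{proof}
In each phase with $q^\circ\in\cC$, define an \emph{ideal score} for $q^\circ$ at each $(h,j)$. It starts at $1$. Whenever the true score is multiplied by
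\begin{equation*}
1+\eta\delta_h=1+\eta\big((j-1)\Delta-r_h/H-c_hu_{h+1}\big),
\end{equation*}
the ideal score is multiplied by the same expression with $V^\pi(x_{h+1})$ in place of $u_{h+1}$. Whether such an update occurs is determined by the history up to $(x_h,a_h)$. When it does, $q^\circ$ supports $\phi(x_h,a_h)$, so $Q^\pi(x_h,a_h)>(j-1)\Delta$. The ideal factor is positive and has conditional mean $1+\eta\big((j-1)\Delta-Q^\pi(x_h,a_h)\big)\le1$. Each ideal score is thus a nonnegative supermartingale, and by Ville's inequality it reaches $W$ with probability at most $1/W$. With probability at least $1-FKD/W=1-\epsilon/8$, none of them does. Assume that this is the case.

Consider the last phase with $q^\circ\in\cC$. At its end, $q^\circ$ is not isolated anywhere. We prove the claim for this phase by backward induction on $h$. It holds for $h=D+1$. Suppose that it holds for $h+1$. Then $c_hu_{h+1}\ge c_hV^\pi(x_{h+1})$ in every episode, so the true scores of $q^\circ$ at depth $h$ never exceed the ideal ones. Hence $q^\circ$ remains live at every $(h,j)$. Suppose that $z=\phi(x,a)$ has fewer than $m$ supporters at $(h,j)$ at some time during the phase. The same is then true at the end. As $q^\circ$ is live but not isolated, $q^\circ(z)<(j+1)\Delta$, and so $Q^\pi(x,a)<(j+2)\Delta$. This gives $U_h\circ\phi\ge Q^\pi$.
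\end{proof}

For each episode let $X:=V^\pi(x_1)-5\Delta\nu-\indic{\nu>D}$. These variables are independent and identically distributed. Their variance is at most $4$, and their mean is
\begin{equation*}
\E X=J(\pi)-5\Delta H-\gamma^D\ge J(\pi)-3\epsilon/8 .
\end{equation*}
Given the earlier episodes, $R$ has mean equal to the value $J$ of the policy being used, and second moment at most $\E\nu^2/H^2\le2$. Let $\bar X_k$, $\bar R_k$ and $\bar J_k$ be the averages of $X$, $R$ and these policy values over phase $k$. Let
\begin{equation*}
A:=\max_k|\bar X_k-\E X|+\max_k|\bar R_k-\bar J_k|,
\end{equation*}
where $k$ ranges over the phases that are run. Whether a phase is run is known before it starts. Bounding each maximum by the root of the sum of squares therefore gives $\E A\le\sqrt{4F/n_0}+\sqrt{2F/n_0}\le\epsilon/4$.

In the phase $k$ given by Lemma~\ref{lem:goodphase}, every episode has $u_1\ge V^\pi(x_1)$. Lemma~\ref{lem:phase} then gives $\bar R_k\ge\bar X_k-\epsilon/8$. The selected phase $\hat k$ has $\bar R_{\hat k}\ge\bar R_k$, so $\bar J_{\hat k}\ge\E X-\epsilon/8-A$. Outside the event of Lemma~\ref{lem:goodphase}, this inequality fails by at most $1$. Hence
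\begin{equation*}
\E J(\hat\pi)=\E\bar J_{\hat k}\ge J(\pi)-\frac{3\epsilon}8-\frac\epsilon8-\frac\epsilon4-\frac\epsilon8>J(\pi)-\epsilon .
\end{equation*}

\subsection{The Lower Bound}

Let $\Delta=4\epsilon/H$, and take a spike family $(q_i,z_i)_{i\le N}$ with margin $\Delta$ at level $b$. We may assume $N\ge2$, so that $b\ge1/2$. Put $v:=b+\Delta\le1$ and $r_0:=v-\Delta/(1-\gamma^2)$. Since $H/2\le1/(1-\gamma^2)\le H$ and $\epsilon\le 1/8$, we have $0\le r_0\le v-2\epsilon$.

We first define an MDP $M_0$ with actions $0,\dots,N$. Its states are a start state $x_0$, states $y_1,\dots,y_N$, and two absorbing states $o_0$ and $o_1$ with rewards $0$ and $1$. At $x_0$ and at each $y_i$, action $0$ has reward $0$ and leads to $o_0$. At $x_0$, action $i\ge1$ has reward $r_0$ and leads to $y_i$. At $y_i$, every nonzero action has reward $r_0$ and leads back to $x_0$.

For $k\in\{1,\dots,N\}$, the MDP $M_k$ differs from $M_0$ only at the pair $(x_0,k)$. This pair has reward $q_k(z_k)$. It leads to $o_1$ with probability $q_k(z_k)$, and to $o_0$ otherwise.

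All of these MDPs share one representation. It sets $\phi(x_0,i)=z_i$ for $i\ge1$. It declares the value $r_0/H+\gamma v$ for the nonzero actions at each $y_i$, the value $1$ at $o_1$, and the value $0$ at all remaining pairs.

We now construct a policy $\pi_k$ that is realized by $q_k$ in $M_k$. At $x_0$ it takes action $k$ with probability $v/q_k(z_k)$, and action $0$ otherwise. At $y_i$ with $i\ne k$ it returns to $x_0$ with probability $p_i$, and takes action $0$ otherwise, where
\begin{equation*}
r_0/H+\gamma p_i\,(r_0/H+\gamma v)=q_k(z_i).
\end{equation*}
This equation has a solution in $[0,1]$. Indeed, its left-hand side is at most $1/2$ when $p_i=0$ and equals $(1-\gamma^2)r_0+\gamma^2v=b$ when $p_i=1$, while $q_k(z_i)\in[1/2,b]$. At $y_k$ the policy returns to $x_0$. By construction $q_k\circ\phi$ satisfies Bellman's equation for $\pi_k$, with value $v$ at $x_0$. Hence $Q^{\pi_k}=q_k\circ\phi$ and $J(\pi_k)=v$.

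Run any agent for $n$ episodes, and then run the policy it returns for one more episode. The expected total number of steps is $(n+1)H$. Let $E_k$ be the event that the pair $(x_0,k)$ is ever played. The processes in $M_0$ and $M_k$ agree until this happens, so $E_k$ has the same probability in both. In $M_0$ these probabilities sum to at most $(n+1)H$, so some $k$ has $\bP(E_k)\le(n+1)H/N$. In the last episode, every reward before $(x_0,k)$ is played is at most $r_0$. From that step on, the expected normalized return is at most $1$. In $M_k$ we therefore have
\begin{equation*}
\E J(\hat\pi)\le r_0+\bP(E_k)\le J(\pi_k)-2\epsilon+(n+1)H/N .
\end{equation*}
The guarantee $\E J(\hat\pi)\ge J(\pi_k)-\epsilon$ forces $n\ge\epsilon N/H-1$.

If $\cQ$ is closed under clipping, first clip every $q_k$ to $[b,v]$. Then $\pi_k$ takes action $k$ at $x_0$ with probability one, and every $p_i$ equals $1$. The policy is greedy with respect to its own action-value function, so it is optimal, and the bound applies to $n^*$. \qed

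\section{Proof of Theorem~\ref{thm:main}}

Fix $\pi$, together with weights $\theta_j$ that attain $L_K(\phi;\pi)$, and let $f_j$, $e_j$ and $\ell$ be the corresponding functions. Let $S_{j,t}$ be the value of $S_j$ at the start of step $t$, and set $S_{j,0}:=S_{j,1}$. Let $U_t$ be the function \eqref{eqn:U} defined by the matrices $S_{j,t}$. Thus
\begin{equation*}
u_t=U_{t-1}(x_t,a_t)=\max_aU_{t-1}(x_t,a).
\end{equation*}
Let $\cF_t$ denote the history at the start of step $t$, which determines $x_t$, $a_t$, $u_t$ and $U_t$. Write $\Lambda:=\log(1+20B^2T)$. Since $K\ge H\ge2$, we have $-3\le\delta_t\le1$, $\alpha\le1/200$ and $9\alpha\le1/K$.

Consider a step with $j:=j_t\ge0$, and let $\kappa_t:=\phi_t^\top S_{j,t}^{-1}\phi_t$. Since $(j+1)/K<u_t$, definition \eqref{eqn:U} gives $\phi_t^\top S_{j,t-1}^{-1}\phi_t>1$. In particular $\phi_t\ne0$. By the Cauchy--Schwarz inequality, $0\preceq\phi_t\phi_t^\top/\kappa_t\preceq S_{j,t}$, and hence $\frac12S_{j,t}\preceq S_{j,t+1}\preceq2S_{j,t}$. By induction, all the matrices are positive definite and all the updates are well defined. Moreover, $S_{j,t}\preceq2S_{j,t-1}$ gives
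\begin{equation}\label{eqn:kappa}
\kappa_t\ge1/2 .
\end{equation}
Maintaining the inverses by the Sherman--Morrison formula gives the stated cost per step.

\begin{lem}\label{lem:volume}
On every trajectory, $\sum_{t\le T}\delta_t\le Kd\Lambda/\alpha+T/K$.
\end{lem}

\begin{proof}
By \eqref{eqn:kappa}, an update increases the largest eigenvalue of $S_j$ by at most $2\alpha\le1$. Hence $\det S_{j,T+1}\le(1+20B^2T)^d\det S_{j,1}$. The first identity in \eqref{eqn:identities}, which is the matrix determinant lemma, now gives
\begin{equation*}
d\Lambda\ \ge\sum_{t:\,j_t=j}\log(1+\alpha\delta_t)\ \ge\sum_{t:\,j_t=j}\big(\alpha\delta_t-9\alpha^2\big).
\end{equation*}
Divide by $\alpha$, sum over $j\ge0$, and use $9\alpha\le1/K$. The remaining steps have $u_t=1/K$, so $\delta_t<0$.
\end{proof}

We next bound the prediction errors that the agent meets. Define $g(x,a):=\frac12\big(\ell(x)+\gamma P\ell(x,a)\big)\in[0,1]$ and $g_t:=g(x_t,a_t)$.

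\begin{lem}\label{lem:loss}
With probability at least $1-1/T$, we have $\sum_{t\le T}g_t\le1/(100\alpha)$.
\end{lem}

\begin{proof}
Let $\Psi:\cX\to[0,1]$ be the optimal normalized value function for the reward $g$. For every stationary $\mu$ we have $\gamma d^\mu P^\mu\le d^\mu$ componentwise, so the value of $\mu$ from $\rho$ for this reward is at most $\E_{d^\mu}\ell\le\zeta$. Hence $\E_\rho\Psi\le\zeta$. Also $\Psi(x)\ge g(x,a)/H+\gamma P\Psi(x,a)$ for all $(x,a)$. It follows that
\begin{align*}
\E[1+\Psi(x_{t+1})\,|\,\cF_t]&=1+\gamma P\Psi(x_t,a_t)+\E_\rho\Psi/H\\
&\le1+\Psi(x_t)-\frac{g_t}H+\frac\zeta H\ \le\ \big(1+\Psi(x_t)\big)\exp\Big(-\frac{g_t}{2H}+\frac\zeta H\Big).
\end{align*}
Iterating gives $\E\exp\big(\sum_{t\le T}g_t/(2H)-\zeta T/H\big)\le2$. By Markov's inequality, with probability at least $1-1/T$,
\begin{equation*}
\sum_{t\le T}g_t\le2\zeta T+2H\log(2T)\le2\big(\zeta T+K\log(KT)\big)=\frac1{100\alpha}.\qedhere
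\end{equation*}
\end{proof}

Let $Z_{j,t}:=\theta_j^\top S_{j,t}\theta_j+1/20$, so that $Z_{j,1}\le1/10$. Let $\tau$ be the first $t\le T$ at which $Z_{j,t}>3/10$ for some $j$, and let $\tau=\infty$ if there is none.

\begin{lem}\label{lem:optimism}
If $t<\tau$, then $\max_aU_t(x,a)\ge V^\pi(x)-4\ell(x)$ for every state $x$.
\end{lem}

\begin{proof}
The claim is immediate if $U_t(x,a)\ge Q^\pi(x,a)$ for all $a$. Otherwise there are $a$ and $j$ with $Q^\pi(x,a)>(j+1)/K$ and $\phi(x,a)^\top S_{j,t}^{-1}\phi(x,a)\le1$. Then $G_j(x,a)=1$, while the Cauchy--Schwarz inequality gives $f_j(x,a)^2\le\theta_j^\top S_{j,t}\theta_j\le1/4$. Hence $e_j(x,a)\ge1/4$, and so $V^\pi(x)-4\ell(x)\le0$.
\end{proof}

\begin{lem}\label{lem:thin}
$\bP(\tau\le T)\le2/T$.
\end{lem}

\begin{proof}
Fix $j$ and let $p:=1/(\alpha K)$. Consider a step $t<\tau$ with $j_t=j$. By the second identity in \eqref{eqn:identities},
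\begin{equation*}
Z_{j,t+1}=Z_{j,t}(1+\alpha w_t\delta_t),\qquad w_t:=\frac{f_j(x_t,a_t)^2}{\kappa_tZ_{j,t}}.
\end{equation*}
Hence $Z_{j,t+1}^p\le Z_{j,t}^p\exp(w_t\delta_t/K)$. The weight $w_t$ is nonnegative and $\cF_t$-measurable. It is at most $1$ by the Cauchy--Schwarz inequality, and at most $40f_j(x_t,a_t)^2$ by \eqref{eqn:kappa}.

Since $u_t=(j+2)/K$, Lemma~\ref{lem:optimism} and Bellman's equation give
\begin{equation*}
\E[\delta_t\,|\,\cF_t]=\frac{j-1}K-\frac{r_t}H-\gamma P\big(\max\nolimits_aU_t\big)(x_t,a_t)\le\frac{j-1}K-Q^\pi(x_t,a_t)+4\gamma P\ell(x_t,a_t).
\end{equation*}
We also have
\begin{equation*}
w_t\big(j/K-Q^\pi(x_t,a_t)\big)\le40\,\ell(x_t).
\end{equation*}
Indeed, the left-hand side is positive only if $Q^\pi(x_t,a_t)<j/K$. In that case $e_j=f_j^2$ at $(x_t,a_t)$, so $w_t\le\min\{1,40e_j(x_t,a_t)\}\le40\ell(x_t)$. Combining the last two displays,
\begin{equation*}
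w_t\,\E[\delta_t\,|\,\cF_t]\le-w_t/K+80g_t .
\end{equation*}
Given $\cF_t$, the variable $\delta_t$ lies in an interval of length at most $2$. Hoeffding's lemma therefore yields
\begin{equation*}
\E\big[\exp(w_t\delta_t/K)\,\big|\,\cF_t\big]\le\exp\Big(-\frac{w_t}{K^2}+\frac{80g_t}K+\frac{w_t^2}{2K^2}\Big)\le\exp(80g_t/K).
\end{equation*}
At steps with $j_t\ne j$, the quantity $Z_{j,t}$ does not change. Writing $t\wedge\tau$ for $\min\{t,\tau\}$, we conclude that
\begin{equation*}
Y_{j,t}:=\Big(\frac{Z_{j,t\wedge\tau}}{Z_{j,1}}\Big)^p\exp\Big(-\frac{80}K\sum_{i<t\wedge\tau}g_i\Big)
\end{equation*}
is a nonnegative supermartingale with $Y_{j,1}=1$.

By Markov's inequality and a union bound, with probability at least $1-1/T$ we have $Y_{j,T}\le KT$ for all $j$. If the event of Lemma~\ref{lem:loss} also holds, then for all $j$
\begin{equation*}
\log\frac{Z_{j,T\wedge\tau}}{Z_{j,1}}\le\alpha K\log(KT)+80\alpha\sum_{t\le T}g_t\le\frac1{200}+\frac45<\log3 .
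\end{equation*}
Thus $Z_{j,T\wedge\tau}<3/10$ for all $j$, which means that $\tau>T$.
\end{proof}

We can now bound the reward. Let $\bar U_t:=\E_{x\sim\rho}\max_aU_t(x,a)$. Since $\rho\le Hd^\mu$ for any $\mu$, we have $\E_\rho\ell\le H\zeta$. Lemmas~\ref{lem:optimism} and~\ref{lem:thin} then give, for $t\le T$,
\begin{equation}\label{eqn:start}
\E\bar U_t\ge J(\pi)-4H\zeta-2/T .
\end{equation}
An episode ends at each step with probability $1/H$, so $\E[(1-c_t)u_{t+1}\,|\,\cF_t]=\bar U_t/H$. Therefore
\begin{equation*}
\E\delta_t=\E[u_t-u_{t+1}]-3/K+\E[\bar U_t-r_t]/H .
\end{equation*}
Sum over $t$, and apply Lemma~\ref{lem:volume} and \eqref{eqn:start}:
\begin{equation*}
J(\pi)-\frac1T\,\E\sum_{t\le T}r_t\ \le\ \frac{4H}K+\frac{dHK\Lambda}{\alpha T}+\frac{H+2}T+4H\zeta .
\end{equation*}
Let $\zeta':=\zeta+K\log(KT)/T$. The second term on the right equals $200\,dHK\Lambda\zeta'$. The last two sum to at most $4H\zeta'$, which is at most $dHK\Lambda\zeta'$ because $K\Lambda\ge2\log21>4$. This proves \eqref{eqn:main}. \qed

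\section{Proof of Theorem~\ref{thm:tight}}

We modify the leaking complete graph of \citet{wang21}. In our version a leak returns the agent to the start, and all values lie between two adjacent levels.

Let $N=\lfloor e^{(d-1)/144}\rfloor\ge3T$. By \eqref{eqn:orthogonal}, there are unit vectors $v_1,\dots,v_N\in\bR^{d-1}$ whose pairwise inner products are at most $1/6$ in absolute value. Let $v_0:=0$. The states are $0,\dots,N$, the start state is $0$, and the actions are $1,\dots,N$. Define
\begin{equation*}
p(x,a):=\min\{v_x^\top v_a,\ 1/6\}+1/3\ \in[1/6,1/2],\qquad\phi(x,a):=\big(1,\ p(x,a)v_a\big)/\sqrt2 .
\end{equation*}
Choose $r_0\in[0,1/K)$ so that $b:=r_0+\gamma H/(3K)$ equals $(j+1/2)/K$ for an integer $j$.

In the MDP $M_0$, every action $a$ has reward $r_0$. From state $x$ it leads to state $a$ with probability $p(x,a)/\gamma\le 1$, and to state $0$ otherwise. For $i\ge1$, the MDP $M_i$ differs only in action $i$, which has reward $r_0+Hp(x,i)/K\le1$ and always leads to state $0$. No transition of $M_i$ enters state $i$.

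We claim that the optimal action-value function of $M_i$ is
\begin{equation*}
Q(x,a):=b+p(x,a)\,v_a^\top v_i/K .
\end{equation*}
For $a\ne i$ we have $p(x,a)v_a^\top v_i\le1/12<p(x,i)$. Hence, for $x\ne i$,
\begin{equation*}
V(x):=\max_aQ(x,a)=b+\big(1/3+v_x^\top v_i\big)/K .
\end{equation*}
The definition of $b$ gives $r_0/H+\gamma V(0)=b$. For $a\ne i$, the Bellman backup at $(x,a)$ is therefore
\begin{equation*}
r_0/H+\gamma V(0)+p(x,a)\big(V(a)-V(0)\big)=Q(x,a).
\end{equation*}
For $a=i$ it is $r_0/H+p(x,i)/K+\gamma V(0)=Q(x,i)$. This proves the claim. It also shows that $J(\pi^*)=V(0)=r_0+H/(3K)$.

Since $KQ^*(x,a)-j=1/2+p(x,a)v_a^\top v_i\in[0,1]$, the task $G_j$ equals $\phi^\top\theta_j$ for $\theta_j=\sqrt2\,(1/2,v_i)$. Every other task is the constant $0$ or $1$. All the tasks are thus exactly linear, with weights of norm at most $2$.

The processes in $M_0$ and $M_i$ agree until action $i$ is first taken. An agent takes at most $T$ distinct actions in $T$ steps. For some $i$, it therefore takes action $i$ in $M_i$ with probability at most $T/N\le1/3$. Its expected average reward in that MDP is at most $r_0+\frac13\cdot\frac H{2K}=J(\pi^*)-\frac H{6K}$. \qed

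\section{Proofs of Corollaries~\ref{cor:exp} and~\ref{cor:maxplus}}

For Corollary~\ref{cor:exp}, let $\theta_j:=\theta\exp\big(\beta(1-(j+3/4)/K)\big)$, which has norm at most $B_0e^\beta$. The hypothesis gives
\begin{equation*}
\exp\Big(\beta\Big(Q^\pi-\frac{j+1}K\Big)\Big)\le f_j\le\exp\Big(\beta\Big(Q^\pi-\frac{j+1/2}K\Big)\Big).
\end{equation*}
Hence $f_j\ge1$ where $G_j=1$, and $f_j^2\le e^{-\beta/K}\le1/T$ where $G_j=0$. So $L_K(\phi;\pi)\le1/T$. Now apply Theorem~\ref{thm:main}, noting that $\log(1+20B^2T)=O(\beta+\log B_0)$.

For Corollary~\ref{cor:maxplus}, the feature vectors have norm at most $1$. Let $\theta$ have coordinates $\sqrt d\,e^{\beta(w_i-1)}$, so that $\|\theta\|_2\le d$. Then
\begin{equation*}
1+\beta^{-1}\log(\phi^\top\theta)=\beta^{-1}\log\sum_ie^{\beta(w_i+\psi_i)} .
\end{equation*}
This differs from $\max_i(w_i+\psi_i)$ by at most $\beta^{-1}\log d\le1/(8K)$, and hence from $Q^\pi$ by at most $1/(4K)$. Corollary~\ref{cor:exp} applies with $B_0=d$. \qed

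\end{document}
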